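# Smoothness of Vector Gaussian Processes on Product Spaces: Trace Criteria and Their Exact Range of Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Porcu, Peron, Massa and Emery characterized the integer-order $L^2$ Sobolev smoothness of a matrix-valued covariance kernel on $\mathbb S^d\times\mathbb R^k$. Their condition involves every entry of every Gegenbauer–Hermite coefficient.

We give a characterization for all nonnegative real orders and all even exponents $q$. It uses only the traces of a density-zero set of coefficients. For kernels that are radial in $\mathbb R^k$, we also cover every real $q>\max\{2d/(d-1),2k/(k-1)\}$. Both sets of exponents are exact. For any other $q\in(1,\infty)$, neither the diagonal of the kernel nor the size of its coefficients determines its smoothness.

The same traces give a necessary and sufficient condition for Sobolev smoothness of the sample paths. From it we determine, endpoints included, all implications between the Sobolev smoothness of the kernel and that of the vector process.

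## 1 Introduction

### 1.1 Context

We study $p$-variate Gaussian processes on $\mathbb S^d\times\mathbb R^k$ whose covariance kernel $\boldsymbol K$ is isotropic on the sphere and stationary in the Euclidean variable. Such a kernel has an expansion in Gegenbauer and Hermite polynomials, with matrix coefficients $\boldsymbol\gamma_{n,\alpha}$.

For integers $\zeta,m\ge0$, Porcu et al. (2024) introduced a space $W^{\zeta,m}_{d,k}$ of kernels with $\zeta$ spherical and $m$ Euclidean square-integrable derivatives, using a Gaussian weight on $\mathbb R^k$. Up to an equivalent choice of weights, their Theorem 3.3 states that

$$
\boldsymbol K\in W^{\zeta,m}_{d,k}\iff\sum_{n,\alpha}(n+1)^{d-1+2\zeta}(1+|\alpha|)^m\|\boldsymbol\gamma_{n,\alpha}\|_F^2<\infty. \tag{1}
$$

Scalar results of this kind are due to Lang and Schwab (2015) on the sphere, Clarke De la Cerda et al. (2018) on $\mathbb S^d\times\mathbb R$, and Alegría et al. (2024) on products of spheres.

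Sample paths of scalar processes are treated by Kerkyacharian et al. (2018), Henderson (2024) and Da Costa et al. (2023). The closest result for product spaces is that of Alegría, Cleanthous and Georgiadis (2026). For scalar fields on a product of two spheres, they characterize mixed $L^2$ smoothness of the field. They also prove implications in both directions between this property and integer-order $L^2$ smoothness of the kernel.

### 1.2 Why the Trace? Why Other Exponents?

Criterion (1) rests on orthogonality and makes no use of positive definiteness. It is therefore tied to the exponent $2$. It also leaves open two questions raised by Porcu et al. (2024): how the individual entries of $\boldsymbol K$ contribute to smoothness, and how to pass from the kernel to the vector process. The exponent matters for the second question, because the number of derivatives lost in that passage is proportional to $1/q$.

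We use positivity through several classical ideas.

- For even $q$, replacing Fourier coefficients by nonnegative majorants cannot decrease the $L^q$ norm (Hardy and Littlewood, 1935). This fails for other exponents, even up to a constant (Bachelis, 1973).
- Localization by a positive definite cutoff goes back to Wiener; see Shapiro (1975). Euclidean versions, including the use of spectral masses of unit cubes, are found in Kawazoe et al. (1994) and Fournier (1997). Mhaskar and Tikhonov (2012) treat scalar Jacobi series with even exponents.
- Testing integrability by block sums of nonnegative coefficients belongs to the tradition surveyed by Boas (1967).

### 1.3 Challenges and Contribution

The Hermite coefficients of a covariance are not nonnegative, and the cross-spectra are complex, so these ideas do not apply directly. We show that one suitably chosen Hermite coefficient measures the spectral mass near a unit cube and its reflections. This leads to the following results.

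**a)** Theorem 3.1 characterizes $L^q$ Sobolev smoothness of any real orders when $q$ is even, and for radial kernels when $q$ exceeds a critical value. The constants do not depend on $p$. Even for $q=2$ and integer orders, the theorem strengthens (1), since it discards all cross-covariances and almost all indices.

**b)** Theorem 3.3 shows that no further exponent can be added.

**c)** Theorem 3.4 characterizes the smoothness of the vector process. Theorem 3.5 gives the exact conditions for passing between kernel and process, for every $1<q<\infty$.

### 1.4 Outline and Notation

Section 2 fixes the setting and Section 3 states the results. Section 4 works out an example and Section 5 concludes. The proofs are in Appendix A.

Throughout, $d,k,p\ge1$ are integers, $\zeta,m,a,b\ge0$ are real, and $1<q,r<\infty$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\alpha|$ for the length of a multi-index. We also set

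$$
\langle\omega\rangle=(1+\|\omega\|^2)^{1/2},\qquad e_\omega(h)=e^{\mathrm i\omega\cdot h},\qquad Q_\ell=\ell+[-\tfrac12,\tfrac12)^k\quad(\ell\in\mathbb Z^k).
$$

Unless indicated otherwise, the constants in $\lesssim$ and $\sim$ depend only on $d$, $k$, the orders and the exponents.

## 2 Vector Gaussian Processes

Let $\boldsymbol Z$ be a measurable, centered, $\mathbb R^p$-valued Gaussian process with

$$
\operatorname{cov}(\boldsymbol Z(x,t),\boldsymbol Z(x',t'))=\boldsymbol K(x\cdot x',t-t'),\qquad (x,t),(x',t')\in\mathbb S^d\times\mathbb R^k,
$$

where $\boldsymbol K:[-1,1]\times\mathbb R^k\to\mathbb R^{p\times p}$ is continuous. A *kernel* will always mean such a function. It is *radial* if $\boldsymbol K(s,h)$ depends on $h$ only through $\|h\|$. We fix a pole $o\in\mathbb S^d$ and regard kernels as functions on $\mathbb S^d\times\mathbb R^k$ by setting $s=x\cdot o$.

Let $\sigma$ be the uniform probability measure on $\mathbb S^d$. Let $\mathcal G_n$ be the Gegenbauer polynomial of index $(d-1)/2$ normalized by $\mathcal G_n(1)=1$; for $d=1$ it is the Chebyshev polynomial. Then $|\mathcal G_n|\le1$ and $\int\mathcal G_n\mathcal G_{n'}\,d\sigma=\delta_{nn'}/D_n$. Here $D_n\sim(n+1)^{d-1}$ is the dimension of the space of spherical harmonics of degree $n$.

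By Alegría et al. (2019, Theorem 6.2) and Cramér's theorem, there is a unique representation

$$
\boldsymbol K(s,h)=\sum_{n\ge0}\mathcal G_n(s)\int_{\mathbb R^k}e_\omega(h)\,\boldsymbol F_n(d\omega). \tag{2}
$$

The measures $\boldsymbol F_n$ take Hermitian positive semidefinite values, and their traces $\tau_n=\operatorname{tr}\boldsymbol F_n$ satisfy $\sum_n\tau_n(\mathbb R^k)<\infty$. The density $d\boldsymbol F_n/d\tau_n$ is positive semidefinite with trace one, so

$$
\Big\|\int f\,d\boldsymbol F_n\Big\|_F\le\int|f|\,d\tau_n. \tag{3}
$$

## 3 Understanding Regularity through the Trace

> **From the Trace to the Paths**
>
> 1. Keep one Hermite coefficient per unit cube of frequencies, and take its trace.
> 2. Compare it with the spectral mass of that cube.
> 3. Bound these masses by a local norm of $\operatorname{tr}\boldsymbol K$.
> 4. Use the masses to control the whole kernel and the process.

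### 3.1 A Sampled Expansion of the Kernel

Let $\nu$ be the standard Gaussian measure on $\mathbb R^k$, with orthonormal Hermite basis

$$
\Phi_\alpha(h)=\frac{(-1)^{|\alpha|}}{\sqrt{\alpha!}}\,e^{\|h\|^2/2}\,\partial^\alpha e^{-\|h\|^2/2}.
$$

The coefficients in (1) are $\boldsymbol\gamma_{n,\alpha}=\iint\boldsymbol K\mathcal G_n\Phi_\alpha\,d\sigma\,d\nu$. For $\ell\in\mathbb Z^k$, put

$$
\alpha(\ell)=\big(|\ell_i|(|\ell_i|+1)\big)_{i=1}^k,\qquad
M_{n,\ell}=D_n\,|\operatorname{tr}\boldsymbol\gamma_{n,\alpha(\ell)}|\prod_{i=1}^k(1+|\ell_i|)^{1/2}.
$$

The array $M$ uses only multi-indices with entries in $\{0,2,6,12,20,\dots\}$.

We measure a nonnegative array $y=(y_{n,\ell})$ in two ways. For even $q$, let

$$
E_q(y)^q=\sum_{n_1,\dots,n_q}\Gamma(n_1,\dots,n_q)
\sum_{\ell_1+\dots+\ell_{q/2}=\ell_{q/2+1}+\dots+\ell_q}\ \prod_{j=1}^qy_{n_j,\ell_j},
$$

where $\Gamma(n_1,\dots,n_q)=\int\mathcal G_{n_1}\cdots\mathcal G_{n_q}\,d\sigma$. These numbers are nonnegative, because a product of scalar kernels is a kernel. For any $q$, let

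$$
B_q(y)^q=\sum_{i,j\ge0}2^{-id-jk}\,y(R_{ij})^q,
$$

where $y(R_{ij})$ is the sum of $y$ over the block

$$
R_{ij}=\{(n,\ell):2^i\le n+1<2^{i+1},\ 2^j\le\langle\ell\rangle<2^{j+1}\}.
$$

### 3.2 Defining the Sobolev Spaces

Consider the operators

$$
\Lambda=(I-\Delta_{\mathbb S^d})^{1/2},\qquad N=(I-\Delta_h+h\cdot\nabla_h)^{1/2},\qquad J=(I-\Delta_h)^{1/2}.
$$

They satisfy $\Lambda\mathcal G_n=\lambda_n\mathcal G_n$ with $\lambda_n=(1+n(n+d-1))^{1/2}$, as well as $N\Phi_\alpha=(1+|\alpha|)^{1/2}\Phi_\alpha$ and $Je_\omega=\langle\omega\rangle e_\omega$. The Gaussian and unweighted Sobolev spaces of mixed order $(\zeta,m)$ are

$$
W_q^{\zeta,m}=\Lambda^{-\zeta}N^{-m}L^q(\sigma\otimes\nu),\qquad
H_q^{\zeta,m}=\Lambda^{-\zeta}J^{-m}L^q(\sigma\otimes dh).
$$

Their norms are $\|\Lambda^\zeta N^mf\|_q$ and $\|\Lambda^\zeta J^mf\|_q$, taken to be infinite outside the space. Matrix values are measured in the Frobenius norm.

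The spaces $W_q^{\zeta,m}$ decrease as $\zeta$, $m$ or $q$ increases. By weak compactness, their norms are lower semicontinuous on $L^q(\sigma\otimes\nu)$. For integer orders, Parseval's identity and (1) show that $W_2^{\zeta,m}$ and $W_{d,k}^{\zeta,m}$ contain the same kernels.

### 3.3 Quantifying Smoothness of the Kernel

Set

$$
w_{n,\ell}=(n+1)^\zeta\langle\ell\rangle^m,\qquad q_*=\max\Big\{\frac{2d}{d-1},\frac{2k}{k-1}\Big\},
$$

with $q_*=\infty$ if $d=1$ or $k=1$. Products of arrays are taken entrywise. The following is our main result.

**Theorem 3.1.** *Let $\boldsymbol K$ be a kernel, and assume one of the following.*

- **(E)** *$q$ is an even integer. In this case put $X=E_q$.*
- **(R)** *$\boldsymbol K$ is radial and $q>q_*$. In this case put $X=B_q$.*

*For all real $\zeta,m\ge0$, the following are equivalent:*

1. *$\boldsymbol K\in W_q^{\zeta,m}$;*
2. *$\operatorname{tr}\boldsymbol K$ agrees with an element of $H_q^{\zeta,m}$ on some neighborhood of $(o,0)$;*
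3. *$X(wM)<\infty$.*

*Moreover, with constants independent of $p$,*

$$
\|\boldsymbol K\|_{W_q^{\zeta,m}}\lesssim X(wM)\sim\|\operatorname{tr}\boldsymbol K\|_{W_q^{\zeta,m}}. \tag{4}
$$

Since $E_2(y)^2=\sum y_{n,\ell}^2/D_n$, the case $q=2$ reads as follows.

**Corollary 3.2.** *A kernel belongs to $W_2^{\zeta,m}$ if and only if*

$$
\sum_{n\ge0}\sum_{\ell\in\mathbb Z_+^k}(n+1)^{d-1+2\zeta}\langle\ell\rangle^{2m}\Big(\prod_{i=1}^k(1+\ell_i)\Big)\big(\operatorname{tr}\boldsymbol\gamma_{n,\alpha(\ell)}\big)^2<\infty.
$$

**Remark 3.1.** Apply (4) to the pair $(cZ_i,Z_j/c)$ and optimize over $c>0$. Under (E) or (R), this gives

$$
\|K_{ij}\|_{W_q^{\zeta,m}}^2\lesssim\|K_{ii}\|_{W_q^{\zeta,m}}\|K_{jj}\|_{W_q^{\zeta,m}}
$$

whenever both norms on the right are finite. A cross-covariance therefore has any smoothness that its two direct covariances share.

The next result shows that the restrictions on $q$ are necessary.

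**Theorem 3.3.** *Suppose that $q$ is not an even integer, $m>0$ and $0<\varepsilon<1$. There are bivariate kernels $\boldsymbol K\in W_q^{\zeta,m}$ and $\boldsymbol K'\notin W_q^{\zeta,m}$ that have the same diagonal and whose coefficients satisfy*

$$
\|\boldsymbol\gamma_{n,\alpha}\|_F\le\|\boldsymbol\gamma'_{n,\alpha}\|_F\le(1+\varepsilon)\|\boldsymbol\gamma_{n,\alpha}\|_F\qquad\text{for all }n,\alpha.
$$

*If also $q\le q_*$, $\zeta>(d-1)/2$ and $m>(k-1)/2$, both kernels can be chosen radial.*

For instance, for radial kernels on $\mathbb S^2\times\mathbb R^3$, the diagonal determines $L^q$ smoothness of all orders exactly when $q=2$ or $q\ge4$.

### 3.4 Quantifying Smoothness of the Process

**Theorem 3.4.** *Let*

$$
S^{a,b}=\sum_{n,\ell}(n+1)^{2a}\langle\ell\rangle^{2b}M_{n,\ell}.
$$

*For every $1<r<\infty$, the event $\{\boldsymbol Z\in W_r^{a,b}\}$ has probability one if $S^{a,b}<\infty$, and probability zero otherwise.*

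The condition does not involve $r$. When it holds, we say that $\boldsymbol Z$ *has smoothness $(a,b)$*.

**Theorem 3.5.** *Let $1<q<\infty$ and $(a,b)\ne(0,0)$.*

*(a) The implication "$\boldsymbol K\in W_q^{\zeta,m}\Rightarrow\boldsymbol Z$ has smoothness $(a,b)$" holds for all kernels if and only if*

$$
\zeta>2a+\frac dq\qquad\text{and}\qquad m>2b+\frac kq.
$$

*(b) The reverse implication holds for all kernels if and only if*

$$
\zeta\le2a+\min\Big\{\frac{d-1}2,\frac dq\Big\}\qquad\text{and}\qquad m\le2b,
$$

*where the first inequality must be strict when $q(d-1)=2d$.*

For $q=2$, the spherical thresholds agree with the sufficient conditions that Alegría, Cleanthous and Georgiadis (2026, Corollary 4.2) obtain on products of spheres.

## 4 Example

Take direct spectra of Matérn type,

$$
F_{n,ii}(d\omega)=D_n(\lambda_n^2+\|\omega\|^2)^{-\eta_i-(d+k)/2}\,d\omega,\qquad\eta_i>0,
$$

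and any cross-spectra for which (2) is a kernel. Let $\eta=\min_i\eta_i$. By Lemma A.1, we may compute with $u_{n,\ell}=\tau_n(Q_\ell)$ in place of $M$. Writing $1/q+1/q'=1$, we find

$$
z_{ij}:=2^{-(id+jk)/q}(wu)(R_{ij})\sim2^{\,i(\zeta+d/q')+j(m+k/q')-(2\eta+d+k)\max(i,j)}.
$$

These numbers are summable if $\zeta+m<2\eta+(d+k)/q$. Otherwise $z_{ii}\not\to0$, and Lemma A.3 excludes membership in $W_q^{\zeta,m}$.

The array $y=wu\mathbf 1_{R_{ij}}$ is comparable to a constant on its block. For even $q$, this gives

$$
E_q(y)\le E_2(y)^{2/q}\,y(R_{ij})^{1-2/q}\lesssim z_{ij}.
$$

Hence, under (E) or (R), and whatever the cross-covariances,

$$
\boldsymbol K\in W_q^{\zeta,m}\iff\zeta+m<2\eta+\frac{d+k}q.
$$

Similarly, Theorem 3.4 shows that $\boldsymbol Z$ has smoothness $(a,b)$ if and only if $a+b<\eta$.

## 5 Conclusions

Positive definiteness extends the spectral description of kernel smoothness from $q=2$ to all even exponents, and radial symmetry adds the half-line $q>q_*$. No other exponent in $(1,\infty)$ admits such a description for all orders. For sample paths, a single condition on the traces works for every exponent.

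We have not treated $q=1$ or $q=\infty$. For radial kernels and non-even $q\le q_*$, we have not classified the low orders omitted from Theorem 3.3.

## A Appendix

We abbreviate $W=W_q^{\zeta,m}$ and $H=H_q^{\zeta,m}$, and put $u_{n,\ell}=\tau_n(Q_\ell)$.

### A.1 Technical Lemmas

**Lemma A.1.** *We have $B_q(wM)\sim B_q(wu)$ and, for even $q$, $E_q(wM)\sim E_q(wu)$. Moreover,*

$$
S^{a,b}\sim\sum_n\lambda_n^{2a}\int\langle\omega\rangle^{2b}\,\tau_n(d\omega). \tag{5}
$$

*Proof.* Put $\varphi_\kappa(\xi)=\xi^\kappa e^{-\xi^2/2}/\sqrt{\kappa!}$. Integration by parts and (2) give

$$
D_n\boldsymbol\gamma_{n,\alpha}=\mathrm i^{|\alpha|}\int\prod_{i=1}^k\varphi_{\alpha_i}(\omega_i)\,\boldsymbol F_n(d\omega). \tag{6}
$$

Let $\kappa=l(l+1)$ with $l\in\mathbb Z_+$. Since $\kappa$ is even, $\varphi_\kappa$ is even and nonnegative. On $[0,\infty)$ it attains its maximum at $\sqrt\kappa\in[l,l+\frac12]$. By Stirling's formula, this maximum is $\sim(1+l)^{-1/2}$.

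For $\xi>0$ we have $(\log\varphi_\kappa)''=-1-\kappa/\xi^2$. This is at most $-1$ everywhere, and at least $-9$ when $\xi\ge l-\frac12$. Taylor's formula at the maximum yields

$$
\mathbf 1_{\{||\xi|-l|\le1/2\}}\lesssim(1+l)^{1/2}\varphi_\kappa(\xi)\lesssim e^{-(|\xi|-\sqrt\kappa)^2/2}.
$$

Take traces in (6) and split the integral into unit cubes. With $\epsilon\ell$ denoting the coordinatewise product, we obtain

$$
u_{n,\ell}\lesssim M_{n,\ell}\lesssim\sum_{\epsilon\in\{\pm1\}^k}\sum_{v\in\mathbb Z^k}e^{-\|v\|^2/4}\,u_{n,\epsilon\ell+v}. \tag{7}
$$

For finitely supported $y$, the number $E_q(y)$ is the $L^q$ norm of $\sum y_{n,\ell}\mathcal G_ne_\ell$ on $\mathbb S^d\times(\mathbb R/2\pi\mathbb Z)^k$, with normalized measure. By monotone convergence, $E_q$ is therefore countably subadditive. It is also monotone, and invariant under $\ell\mapsto\epsilon\ell+v$. The $\ell^1$ norm has the same properties.

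The functional $B_q$ is monotone and countably subadditive as well. The substitution $\ell\mapsto\epsilon\ell+v$ moves the block index $j$ by at most $2+\log_2\langle v\rangle$, so it increases $B_q$ by at most a factor polynomial in $\langle v\rangle$. Finally, $\langle\ell\rangle\lesssim\langle v\rangle\langle\epsilon\ell+v\rangle$. The Gaussian factor in (7) absorbs these polynomial factors, and the three equivalences follow. ∎

**Lemma A.2.** *Let $f$ be bounded, and let $g=\Lambda^\zeta J^mf$ in the sense of distributions.*

*(a) For $\chi\in C_c^\infty(\mathbb R^k)$, we have $\|\chi f\|_H\le C_\chi\|f\|_W$.*

*(b) If $g$ is a function, then $\|f\|_W\lesssim\sup_{v\in\mathbb Z^k}\|g\|_{L^q(\mathbb S^d\times Q_v)}$.*

*(c) If $f$ depends only on $h$, then $\|g\|_{L^q(Q_0)}\lesssim\|f\|_W+\|f\|_\infty$.*

*For matrix-valued functions, the constants do not depend on $p$.*

*Proof.* Consider first scalar functions of $h$ alone, and put $\psi(h)=e^{-\|h\|^2/(4q)}$. For integer $m$, the inequalities of Meyer (1984) state that

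$$
\|N^mf\|_{L^q(\nu)}\sim\sum_{|\beta|\le m}\|\partial^\beta f\|_{L^q(\nu)}.
$$

The same equivalence holds for $J$ and Lebesgue measure. Leibniz's rule then shows that

$$
\|J^m(\chi f)\|_{L^q(dh)}\le C_\chi\|N^mf\|_{L^q(\nu)},\qquad
\|N^mf\|_{L^q(\nu)}\lesssim\|J^m(\psi f)\|_{L^q(dh)}. \tag{8}
$$

Both $N$ and $J$ have bounded imaginary powers on the respective $L^q$ spaces (Stein, 1970). The domains of their powers therefore form complex interpolation scales (Triebel, 1978, Theorem 1.15.3). Interpolating the operators of multiplication by $\chi$ and by $1/\psi$ extends (8) to all real $m\ge0$. Applying the first inequality to $\Lambda^\zeta f(x,\cdot)$ and integrating in $x$ proves (a).

For (b), let $g_v\in L^q(\mathbb R^k)$ be supported in $Q_v$. Let $\chi_v$ be the translate by $v$ of a fixed smooth cutoff that equals one within distance one of $Q_0$. Multiplication by $\psi\chi_v$ has norm $O(e^{-\|v\|/2})$ on $J^{-m}L^q(dh)$.

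For $\|h\|\ge1$, the convolution kernel of any real power of $J$, and each of its derivatives, is $O(e^{-\|h\|/2})$. Each derivative of $\psi(1-\chi_v)J^{-m}g_v$ is thus bounded by a constant times $\psi(h)^{1/2}e^{-\|h-v\|/2}\|g_v\|_q$. Together with (8), these facts give

$$
\|N^mJ^{-m}g_v\|_{L^q(\nu)}\lesssim e^{-\|v\|/2}\|g_v\|_{L^q(Q_v)}.
$$

Apply this to $g_v=\mathbf 1_{Q_v}g(x,\cdot)$, take the $L^q(\sigma)$ norm and sum over $v$. This proves (b).

For (c), choose $\chi$ equal to one within distance one of $Q_0$. Part (a) controls $J^m(\chi f)$. The kernel bound gives $|J^m((1-\chi)f)|\lesssim\|f\|_\infty$ on $Q_0$.

By the Marcinkiewicz–Zygmund theorem, a bounded linear operator between $L^q$ spaces extends to Hilbert-valued functions with the same norm. This gives the last assertion. ∎

Parts (b) and (c), together with $\|f\|_W\ge\|f\|_{L^q(\sigma\otimes\nu)}$, imply

$$
\|N^me_\omega\|_{L^q(\nu)}\sim\langle\omega\rangle^m,\qquad\|N^m\cos(jh_1)\|_{L^q(\nu)}\sim\langle j\rangle^m. \tag{9}
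$$

**Lemma A.3.** *Let $1<q<\infty$, and suppose that $T=\operatorname{tr}\boldsymbol K$ agrees near $(o,0)$ with an element of $H$. Then $B_q(wu)<\infty$ and, if $q$ is even, $E_q(wu)<\infty$. If $T\in W$, these quantities are $\lesssim\|T\|_W$.*

*Proof.* We use two cutoffs.

- Let $\chi_{\mathbb S}$ be the spherical convolution square of a smooth, nonnegative zonal bump at $o$ with mean one. Its Gegenbauer coefficients are nonnegative and the constant one equals $1$. Hence $\chi_{\mathbb S}-1$ is a kernel.
- Let $\chi$ be the convolution square of a smooth, even, nonnegative bump on $\mathbb R^k$. Then $\chi=\int e_\xi\,\widehat\chi(\xi)\,d\xi$ with $\widehat\chi\ge0$. If the support is small, then $\widehat\chi>0$ on $[-1,1]^k$.

Multiplication by either cutoff is bounded on $H$. For small enough supports, it follows that $f=\chi_{\mathbb S}\chi T\in H$. In the rest of this proof, constants may depend on $\chi$.

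The function $f$ is a kernel with compact support in $h$, so its measures in (2) have continuous densities $\widehat f_n=O(D_n)$. Since $f-\chi T$ is also a kernel,

$$
\widehat f_n(\xi)\ge(\widehat\chi*\tau_n)(\xi)\gtrsim u_{n,\ell}\qquad(\xi\in Q_\ell).
$$

Put $g=\Lambda^\zeta J^mf$ and $\widehat g_n(\xi)=\lambda_n^\zeta\langle\xi\rangle^m\widehat f_n(\xi)$. Then

$$
\widehat g_n\gtrsim\sum_\ell w_{n,\ell}u_{n,\ell}\mathbf 1_{Q_\ell}. \tag{10}
$$

For $t,t'>0$, the heat regularization of $g$ is

$$
g_{t,t'}:=e^{t\Delta_{\mathbb S^d}}e^{t'\Delta_h}g
=\sum_n\mathcal G_n\int e_\xi\,e^{-tn(n+d-1)-t'\|\xi\|^2}\,\widehat g_n(\xi)\,d\xi,
$$

and $\|g_{t,t'}\|_q\le\|g\|_q$.

*The bound for $E_q$.* Expand $\|g_{t,t}\|_q^q$ by Plancherel's theorem in $h$. All terms are nonnegative, so letting $t\downarrow0$ gives

$$
\|g\|_q^q\ge(2\pi)^k\sum_{n_1,\dots,n_q}\Gamma(n_1,\dots,n_q)
\int(\widehat g_{n_1}*\dots*\widehat g_{n_{q/2}})(\widehat g_{n_{q/2+1}}*\dots*\widehat g_{n_q})\,d\xi.
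$$

Insert (10), and keep only the terms with $\ell_1+\dots+\ell_{q/2}=\ell_{q/2+1}+\dots+\ell_q$. Each carries the same positive factor, namely the squared $L^2$ norm of the $(q/2)$-fold convolution of $\mathbf 1_{Q_0}$. Hence $E_q(wu)\lesssim\|g\|_q$.

*The bound for $B_q$.* By (10),

$$
g_{4^{-i},4^{-j}}(o,0)\gtrsim(wu)(R_{ij}). \tag{11}
$$

Consider the map $\phi\mapsto\big(e^{4^{-j}\Delta_h}\phi(0)\big)_{j\ge0}$, and give the point $j$ the mass $2^{-jk}$. The map is bounded from $L^\infty$ to $\ell^\infty$. Its $j$th entry is $O(2^{jk}\|\phi\|_1)$, so summing a geometric series shows that it has weak type $(1,1)$. Marcinkiewicz interpolation gives

$$
\sum_j2^{-jk}\big|e^{4^{-j}\Delta_h}\phi(0)\big|^q\lesssim\|\phi\|_q^q.
$$

The same argument applies on $\mathbb S^d$ with masses $2^{-id}$, because $\sum_nD_ne^{-4^{-i}n(n+d-1)}\lesssim2^{id}$. Applying the two inequalities in succession and using (11), we get $B_q(wu)\lesssim\|g\|_q$.

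If $T\in W$, take $\chi_{\mathbb S}=1$ and a fixed $\chi$. Then $\|g\|_q\lesssim\|T\|_W$ by Lemma A.2(a). ∎

Let $\Omega(\|h\|)$ be the average of $e_\omega(h)$ over unit vectors $\omega$. We shall use three families of scalar kernels.

| Family | $\phi_n$ | $\delta$ | $\rho$ | $\tilde\rho$ |
|---|---|---|---|---|
| I | $\cos(nh_1)$ | $0$ | $\lvert h_1\rvert$ | $\rho$ |
| II | $\Omega(n\lVert h\rVert)$ | $(k-1)/2$ | $\lVert h\rVert$ | $\rho$ |
| III | $\mathcal G_n(s)$ | $(d-1)/2$ | $\arccos\lvert s\rvert$ | $\sin\rho$ |

In Family III it suffices to consider $s\ge0$, by parity. The classical asymptotics of Bessel functions and of Jacobi polynomials (Szegő, 1975, §1.71 and Theorem 8.21.13) give

$$
\phi_n=c\,(n\tilde\rho)^{-\delta}\Big[\cos(n\rho+\vartheta(\rho))+O\big((n\rho)^{-1}\big)\Big],\qquad n\rho\ge1. \tag{12}
$$

Here $c>0$, and $\vartheta$ is an affine function independent of $n$. Since $|\phi_n|\le1$, we also have

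$$
|\mathcal G_n(\cos\theta)|\lesssim(1+n\sin\theta)^{-(d-1)/2},\qquad|\Omega(t)|\lesssim(1+t)^{-(k-1)/2}. \tag{13}
$$

**Lemma A.4.** *Fix one of the three families, and suppose that $\delta(q-2)\le1$. Let $P(\theta)=\sum_{j\ge1}c_je^{\mathrm ij\theta}$ be a nonzero trigonometric polynomial with real coefficients. Put*

$$
f_L=\sum_jc_j(Lj)^\delta\phi_{Lj},\qquad I_L=\int_{1/L}^1\rho^{\delta(2-q)}\,d\rho.
$$

*For all sufficiently large even $L$, with constants independent of $P$ and $L$,*

$$
I_L\|P\|_q^q\lesssim\|f_L\|_{L^q(\mathbb S^d\times Q_0)}^q\le\sup_v\|f_L\|_{L^q(\mathbb S^d\times Q_v)}^q\lesssim I_L\|P\|_q^q.
$$

*Proof.* Since $L$ is even, $f_L$ is a function of $\rho$. The image under $\rho$ of the measure on $\mathbb S^d\times Q_v$ is carried by an interval of bounded length. It has density $\lesssim\min(\rho,1)^{2\delta}$, uniformly in $v$. For $v=0$, the density is $\gtrsim\rho^{2\delta}$ on $[0,\frac12]$.

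The region $\rho\le2\pi/L$ contributes $O_P(L^{\delta(q-2)-1})$ to the $q$th power of the norm. Outside it, (12) gives

$$
f_L=c\,\tilde\rho^{-\delta}\Big[\operatorname{Re}\big(e^{\mathrm i\vartheta(\rho)}P(L\rho)\big)+O_P\big((L\rho)^{-1}\big)\Big].
$$

Both the small region and this error term contribute $o(I_L)$. Indeed, if $\delta(q-2)<1$, their contributions tend to zero while $I_L$ has a positive limit. If $\delta(q-2)=1$, they stay bounded while $I_L=\log L$.

Split the remaining range of $\rho$ into periods of length $2\pi/L$. On each period, powers of $\rho$ vary by a bounded factor and $\vartheta$ varies by $O(1/L)$. Since $P$ has only positive frequencies, M. Riesz's conjugate function theorem gives $\|\operatorname{Re}(e^{\mathrm i\vartheta}P)\|_q\sim\|P\|_q$, uniformly in the constant $\vartheta$. For large $L$, the mean of $|\operatorname{Re}(e^{\mathrm i\vartheta(\rho)}P(L\rho))|^q$ over each period is therefore $\sim\|P\|_q^q$. Summing over the periods proves the lemma. ∎

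### A.2 Proofs of the Main Statements

*Proof of Theorem 3.1.* Lemma A.2(a) gives $1\Rightarrow2$. Lemmas A.1 and A.3 give $2\Rightarrow3$, as well as $X(wM)\lesssim\|\operatorname{tr}\boldsymbol K\|_W$. It remains to prove

$$
\|\boldsymbol K\|_W\lesssim X(wu). \tag{14}
$$

Indeed, (14) gives $3\Rightarrow1$, and applying it also to the scalar kernel $\operatorname{tr}\boldsymbol K$ completes (4).

Restrict (2) to $n\le R$ and $\|\omega\|\le R$. This preserves radiality and does not increase $u$. The truncated kernels converge uniformly to $\boldsymbol K$ as $R\to\infty$. By lower semicontinuity, we may assume that $\boldsymbol K$ is truncated. By Lemma A.2(b), it then suffices to bound

$$
\boldsymbol g=\sum_n\lambda_n^\zeta\mathcal G_n\int\langle\omega\rangle^me_\omega\,\boldsymbol F_n(d\omega)
$$

in $L^q(\mathbb S^d\times Q_v)$, uniformly in $v$.

*Case (E).* For $\omega\in Q_\ell$, expand $e^{\mathrm i(\omega-\ell)\cdot(h-v)}$ in its Taylor series. We obtain

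$$
\boldsymbol g=\sum_{\beta\in\mathbb Z_+^k}\frac{\mathrm i^{|\beta|}(h-v)^\beta}{\beta!}\,\boldsymbol g_\beta,\qquad
\boldsymbol g_\beta=\sum_{n,\ell}\boldsymbol c^\beta_{n,\ell}\,\mathcal G_ne_\ell,
$$

where

$$
\boldsymbol c^\beta_{n,\ell}=\lambda_n^\zeta\int_{Q_\ell}(\omega-\ell)^\beta e^{\mathrm i(\omega-\ell)\cdot v}\langle\omega\rangle^m\,\boldsymbol F_n(d\omega).
$$

By (3), $\|\boldsymbol c^\beta_{n,\ell}\|_F\lesssim w_{n,\ell}u_{n,\ell}$, uniformly in $\beta$, $v$ and $p$.

Expand $\|\boldsymbol g_\beta\|_F^q=\langle\boldsymbol g_\beta,\boldsymbol g_\beta\rangle_F^{q/2}$. Integrate over $\mathbb S^d$ and over a cube of side $2\pi$ containing $Q_v$. Only the index tuples in the definition of $E_q$ survive. Since $\Gamma\ge0$, the Cauchy–Schwarz inequality for the Frobenius inner product gives

$$
\|\boldsymbol g_\beta\|_{L^q(\mathbb S^d\times Q_v)}\lesssim E_q(wu).
$$

On $Q_v$ we have $|(h-v)^\beta|\le2^{-|\beta|}$, and $\sum_\beta2^{-|\beta|}/\beta!=e^{k/2}$. This proves (14).

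*Case (R).* By uniqueness in (2), each $\boldsymbol F_n$ is rotation invariant. We may therefore replace $e_\omega(h)$ by $\Omega(\|\omega\|\|h\|)$ in the formula for $\boldsymbol g$. Write $s=\cos\theta$ and $\rho=\min(\|h\|,1)$. By (3) and (13),

$$
\|\boldsymbol g(s,h)\|_F\lesssim\sum_{i,j}(wu)(R_{ij})\,(1+2^i\sin\theta)^{-(d-1)/2}(1+2^j\rho)^{-(k-1)/2}.
$$

For $i',j'\ge0$, consider the part of $\mathbb S^d\times Q_v$ where $2^{-i'-1}<\sin\theta\le2^{-i'}$ and $2^{-j'-1}<\rho\le2^{-j'}$. Its measure is $\lesssim2^{-i'd-j'k}$. The $L^q$ norm of $\boldsymbol g$ on it is thus at most a constant times

$$
\sum_{i,j}c_d(i-i')\,c_k(j-j')\,2^{-(id+jk)/q}(wu)(R_{ij}),
$$

where $c_d(l)=2^{ld/q-\max(l,0)(d-1)/2}$ and $c_k$ is defined likewise. Since $q>q_*$, both sequences belong to $\ell^1(\mathbb Z)$. Young's inequality on $\mathbb Z^2$ now gives (14). ∎

*Proof of Theorem 3.3.* We use the failure of the majorant property in the following form. If $q$ is not even, then for each $A>0$ there are trigonometric polynomials $P=\sum c_je^{\mathrm ij\theta}$ and $P'=\sum c'_je^{\mathrm ij\theta}$ such that

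$$
|c'_j|\le c_j\quad\text{for all }j,\qquad\|P'\|_q>A\|P\|_q.
$$

For $q>2$, this is the theorem of Bachelis (1973). For $q<2$, compare a Dirichlet kernel of length $n$, whose norm is of order $n^{1-1/q}$, with the same sum with random signs, whose norm is of order $n^{1/2}$. After separating real and imaginary parts of the coefficients and shifting frequencies, we may assume that $c'_j$ is real and $j\ge1$.

For the first assertion, use Family I. For the radial assertion, use Family II if $k\le d$ and Family III otherwise. In each case $\delta(q-2)\le1$. Moreover, $\Lambda^\zeta J^m\phi_n=\mu_n\phi_n$, where $\mu_n=\langle n\rangle^m$ in Families I and II, and $\mu_n=\lambda_n^\zeta$ in Family III. The hypotheses give $n^\delta/\mu_n\to0$. Define

$$
U=\sum_jc_j\frac{(Lj)^\delta}{\mu_{Lj}}\phi_{Lj},\qquad
V=\sum_jc'_j\frac{(Lj)^\delta}{\mu_{Lj}}\phi_{Lj}.
$$

Then $U\pm V$ are kernels, and $\|V\|_\infty\le U(1,0)\to0$ as $L\to\infty$. For large even $L$, Lemma A.4 gives

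$$
\|U\|_W+U(1,0)\lesssim I_L^{1/q}\|P\|_q,\qquad\|V\|_W\gtrsim I_L^{1/q}\|P'\|_q.
$$

In Families I and II, this uses Lemma A.2(b) and (c). In Family III, it uses the identity $\|f\|_W=\|\Lambda^\zeta f\|_{L^q(\sigma)}$ for functions of $s$.

Since $A$ is arbitrary, rescaling produces pairs $(U_l,V_l)$, $l\ge1$, such that $U_l\pm V_l$ are kernels and

$$
\|U_l\|_W+U_l(1,0)\le2^{-l},\qquad\|V_l\|_W\to\infty.
$$

The sum $U_*=\sum_lU_l$ is a kernel in $W$. The map $z\mapsto\sum_lz_lV_l$ is bounded from real $\ell^\infty$ to the bounded continuous functions. If its range were contained in $W$, the closed graph theorem would give $\sup_l\|V_l\|_W<\infty$. Hence some $z$ with $\|z\|_\infty\le1$ gives $V_*=\sum_lz_lV_l\notin W$. The functions $U_*\pm V_*$ are still kernels, and therefore so are

$$
\boldsymbol K=\begin{pmatrix}U_*&0\\0&U_*\end{pmatrix},\qquad
\boldsymbol K'=\begin{pmatrix}U_*&\varepsilon V_*\\\varepsilon V_*&U_*\end{pmatrix}.
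$$

It remains to compare their coefficients. Both $U_*$ and $V_*$ are even in every coordinate of $h$, so their coefficients vanish unless all entries of $\alpha$ are even. For such $\alpha$, (6) gives $(-1)^{|\alpha|/2}\gamma_{n,\alpha}(U_*\pm V_*)\ge0$. Thus $|\gamma_{n,\alpha}(V_*)|\le|\gamma_{n,\alpha}(U_*)|$ for all indices, which yields the stated inequalities. ∎

*Proof of Theorem 3.4.* Membership in $W_r^{a,b}$ is decided componentwise, and the right side of (5) is additive over the components. We may therefore take $p=1$. Since its variance is constant, $Z$ is a Gaussian element of $L^r(\sigma\otimes\nu)$.

For $\varepsilon>0$, put $A_\varepsilon=\Lambda^aN^be^{-\varepsilon(\Lambda^2+N^2)}$. The semigroups involved are analytic and contractive on $L^r$ (Stein, 1970). Hence $A_\varepsilon$ is bounded on $L^r$. By contractivity and lower semicontinuity, $\|A_\varepsilon f\|_r$ increases to $\|f\|_{W_r^{a,b}}$ as $\varepsilon\downarrow0$.

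Apply $A_\varepsilon$ to both arguments of the covariance, using (2). The variance of $A_\varepsilon Z(x,t)$ is

$$
v_\varepsilon(t)=\sum_n\lambda_n^{2a}e^{-2\varepsilon\lambda_n^2}\int\big|N^be^{-\varepsilon N^2}e_\omega(t)\big|^2\,\tau_n(d\omega).
$$

By Gaussianity, $\mathbb E\|A_\varepsilon Z\|_r^r=c_r\int v_\varepsilon^{r/2}\,d\nu$. Use Minkowski's inequality in $L^{r/2}$ when $r\ge2$, and its reverse form for nonnegative functions when $r\le2$. Letting $\varepsilon\downarrow0$ and applying (9) and (5), we obtain

$$
\big(\mathbb E\|Z\|_{W_r^{a,b}}^r\big)^{2/r}\lesssim S^{a,b}\quad(r\ge2),\qquad
\big(\mathbb E\|Z\|_{W_r^{a,b}}^r\big)^{2/r}\gtrsim S^{a,b}\quad(r\le2).
$$

The spaces decrease with $r$. The first inequality therefore shows that $S^{a,b}<\infty$ implies almost sure membership for every $r$.

Conversely, suppose that $Z\in W_r^{a,b}$ with positive probability. We may assume $r\le2$. By the Gaussian zero–one law and Fernique's theorem (Bogachev, 1998, §§2.5 and 2.8), the norm is then almost surely finite and has all moments. The second inequality gives $S^{a,b}<\infty$. ∎

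*Proof of Theorem 3.5.* By Theorem 3.4, smoothness $(a,b)$ means $S^{a,b}<\infty$. We compute this quantity through (5). Scalar counterexamples suffice, since they can be multiplied by the identity matrix.

*(a), sufficiency.* If $\boldsymbol K\in W$, Lemma A.3 shows that the numbers $2^{-(id+jk)/q}(wu)(R_{ij})$ are bounded by some $C$. Under the stated conditions,

$$
S^{a,b}\lesssim C\sum_{i,j}2^{\,i(2a+d/q-\zeta)+j(2b+k/q-m)}<\infty.
$$

*(a), necessity.* It suffices to construct kernels $U$ with $S^{a,b}(U)\sim1$ and $\|U\|_W+U(1,0)$ arbitrarily small. A sum of such kernels, with summable values of $\|U\|_W+U(1,0)$, belongs to $W$ and has $S^{a,b}=\infty$.

Suppose that $m\le2b+k/q$. For small $\varepsilon>0$, take

$$
U_\varepsilon(h)=\varepsilon\int e_\omega(h)\langle\omega\rangle^{-2b-k-\varepsilon}\,d\omega,
$$

so that $S^{a,b}(U_\varepsilon)\sim1$. The standard bound for Bessel potential kernels gives, uniformly for small $\varepsilon$,

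$$
|J^{2b+k/q}U_\varepsilon(h)|\lesssim\varepsilon\|h\|^{\varepsilon-k/q}e^{-\|h\|/2}.
$$

By Lemma A.2(b), $\|U_\varepsilon\|_W\lesssim\varepsilon^{1-1/q}\to0$. If $b>0$, then also $U_\varepsilon(0)=O(\varepsilon)$, and we are done. If $b=0$, then $a>0$ and $U_\varepsilon(0)=O(1)$. In that case use $\lambda_n^{-2a}\mathcal G_n(s)U_\varepsilon(h)$, choosing first $n$ large and then $\varepsilon$ small.

Suppose instead that $\zeta\le2a+d/q$. Take

$$
U_\varepsilon(s)=\varepsilon\sum_nD_n\lambda_n^{-2a-d-\varepsilon}\mathcal G_n(s),
$$

so that again $S^{a,b}(U_\varepsilon)\sim1$. By subordination and the Gaussian upper bound for the heat kernel, the kernel of $\Lambda^{-t}$ is $O(\theta^{t-d})$ at geodesic distance $\theta$. This holds uniformly for $t$ in compact subsets of $(0,d)$. Thus $|\Lambda^{2a+d/q}U_\varepsilon|\lesssim\varepsilon\theta^{\varepsilon-d/q}$, and $\|U_\varepsilon\|_W\lesssim\varepsilon^{1-1/q}$. If $a>0$, then $U_\varepsilon(1)=O(\varepsilon)$. If $a=0$, use $\langle j\rangle^{-2b}\cos(jh_1)U_\varepsilon(s)$, choosing first $j$ large and then $\varepsilon$ small.

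*(b).* We claim that the implication holds if and only if

$$
m\le2b\qquad\text{and}\qquad\sup_n\lambda_n^{\zeta-2a}\|\mathcal G_n\|_{L^q(\sigma)}<\infty. \tag{15}
$$

By (2), (3), (9) and Minkowski's inequality,

$$
\|\boldsymbol K\|_W\lesssim\sum_n\lambda_n^\zeta\|\mathcal G_n\|_{L^q(\sigma)}\int\langle\omega\rangle^m\,\tau_n(d\omega).
$$

Hence (15) is sufficient. Conversely, if the implication holds, then

$$
(c_{n,j})\longmapsto\sum_{n,j\ge0}c_{n,j}\,\lambda_n^{-2a}\langle j\rangle^{-2b}\,\mathcal G_n(s)\cos(jh_1)
$$

maps real $\ell^1$ into $W$, because each image is a difference of two kernels with $S^{a,b}<\infty$. The closed graph theorem makes this map bounded. Testing it on unit vectors and using (9) gives (15).

Finally, for $n\ge2$,

$$
\|\mathcal G_n\|_{L^q(\sigma)}\sim n^{-\min\{(d-1)/2,\,d/q\}},
$$

with an additional factor $(\log n)^{1/q}$ when $q(d-1)=2d$ (Szegő, 1975, Problem 91). Thus (15) is exactly the stated condition. ∎
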